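# NECESSARY AND SUFFICIENT CONDITIONS FOR UNIFORM CONVERGENCE OF DISTRIBUTION FUNCTION ESTIMATORS WITH RIGHT-CONTINUOUS KERNELS

Claude

*Autonomous unpublished manuscript*

## 0. Summary.

We study the estimator $F_n(x)=n^{-1}\sum_j W_n(x-X_j)$ of a distribution function $F$ on $\mathbb R^d$, where the kernels $W_n$ are arbitrary right-continuous real functions. We prove that $F_n$ converges uniformly with probability one for every continuous $F$ if and only if it is uniformly asymptotically unbiased for every continuous $F$. We give an equivalent condition on the kernels alone and, for uniformly bounded kernels, the exact worst limiting error.

On the line, for uniformly bounded kernels and each fixed $F$, we find exactly how large the total variation of $W_n$ may be if weak convergence of $W_n$ to the unit step, uniform over translations, is to remain sufficient or necessary. Also on the line, convergence for all absolutely continuous $F$ is equivalent to eventual uniform boundedness of the kernels together with convergence for the normal law. An application to quantiles is given.

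## 1. Introduction.

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with distribution $\mu$ and distribution function $F$. Write $\mu_n$ and $F_n^*$ for the empirical distribution and its distribution function. Let $e_0$ be the indicator of $\{x\ge0\}$, inequalities being coordinatewise. We consider

$$F_n(x)=\frac1n\sum_{j=1}^nW_n(x-X_j),\tag{1.1}$$

which reduces to $F_n^*$ when $W_n=e_0$. Each $W_n$ is a *kernel*, meaning a real function $W$ such that $W(x')\to W(x)$ as $x'\to x$ with $x'\ge x$. Nothing else is assumed unless stated.

Yamato [18, Theorem 3] treated the case in which $d=1$ and the $W_n$ are distribution functions. He showed that weak convergence $W_n\to e_0$ gives $\sup_x|F_n(x)-F(x)|\to0$ with probability one for continuous $F$, and that this convergence for one $F$ forces $W_n\to e_0$. Related sufficient conditions are due to Nadaraya [12] and Winter [16], and Winter [17] obtained a law of the iterated logarithm.

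Chacón and Rodríguez-Casal [4] made the convergence uniform in the bandwidth, and Mason and Swanepoel [10] did so in $\mathbb R^d$. Gaenssler and Rost [6] considered general index classes. Signed kernels of uniformly bounded variation occur in the limit theorems of Giné and Nickl [7]. Chacón, Monfort and Tenreiro [3] studied the integrated squared error for the sinc kernel, whose integral has infinite variation. To our knowledge, no necessary and sufficient condition for uniform convergence has been given for general kernels.

We fix some terminology. The supremum norm is $\|\cdot\|$. A set is *thin* if it is covered by countably many coordinate hyperplanes $\{y:y_i=a\}$; on the line this means countable. We call $\mu$ *continuous* if $F$ is continuous, or equivalently if every coordinate hyperplane is $\mu$-null. With $g_n=W_n-e_0$ and $(g\ast\mu)(x)=\int g(x-y)\,\mu(dy)$, we have

$$F_n-F_n^*=g_n\ast\mu_n,\qquad EF_n-F=g_n\ast\mu .$$

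Let $\kappa$ be the supremum of those $c>0$ for which there are integers $n_1<n_2<\cdots$ and points $x_k$ such that

$$\{y:\ |g_{n_k}(x_k-y)|>c\ \text{ for all }k\}\tag{1.2}$$

is not thin. Put $\kappa=0$ if there is no such $c$. Our conditions are

**(A)** $\limsup_n\|W_n\|<\infty$;

**(B)** $\kappa=0$, that is, every set (1.2) is thin.

Under (A), $M$ denotes a positive bound for $\|W_n\|$ and $\|g_n\|$ valid for all large $n$.

In section 2 we show that (A) and (B) characterize uniform asymptotic unbiasedness for all continuous $F$.

In section 3 we prove the main result, Theorem 2: the same conditions characterize uniform convergence with probability one for all continuous $F$. Examples show that right-continuity cannot be dropped and that (B) cannot be replaced by a Borel condition.

In section 4 we fix $F$ on the line and determine the exact range of each half of Yamato's theorem for uniformly bounded kernels, in terms of their variation. His theorem is contained in the case of variation one. We then treat the class of all absolutely continuous $F$.

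In section 5 we estimate a quantile.

## 2. Asymptotic unbiasedness.

Call two sets *separated* if their projections on each coordinate axis are disjoint. A set which is not thin contains two separated points, since it is not covered by the $d$ coordinate hyperplanes through one of its points. The first lemma follows the usual proof of the perfect set theorem.

**LEMMA 1.** A Borel set $B$ which is not thin has probability one under some continuous distribution.

PROOF. Write $B=f(Z)$, where $Z$ is a complete separable metric space and $f$ is continuous [9, Theorem 13.7]. Delete from $Z$ every member of a countable base whose image is thin. The deleted part has a thin image. Hence the remainder $Z_0$ is closed and nonempty, and no nonempty relatively open subset of $Z_0$ has a thin image.

Each such subset therefore contains two closed balls of $Z_0$, of arbitrarily small radius, whose images are separated. Iteration gives a continuous map $\{0,1\}^{\mathbb N}\to B$ each of whose coordinates is injective. The image of the fair coin-tossing measure is the required distribution. ∎

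The next lemma is a one-sided version, for tails of a sequence of classes, of the "weakly dense set" argument of van Handel [8], which rests on Bourgain, Fremlin and Talagrand [2]. When $d=1$ and each class consists of one set, it is due to Erdős, Kestelman and Rogers [5].

**LEMMA 2.** Let $\mathcal C_1,\mathcal C_2,\dots$ be countable classes of Borel sets. Suppose that $\bigcap_kC_k$ is thin whenever $C_k\in\mathcal C_{m_k}$ and $m_1<m_2<\cdots$. Then for every continuous $\mu$ and $\eta>0$ there are $N$ and Borel sets $B_1,\dots,B_r$ with $\mu(B_i)<\eta$ such that each member of $\bigcup_{m\ge N}\mathcal C_m$ lies in some $B_i$.

PROOF. Let $T$ be the countable set of pairs $(m,C)$ with $C\in\mathcal C_m$, and let $T_N$ consist of those with $m\ge N$. For $S\subset T$ let $B(S)$ be the union of the sets $C$ occurring in $S$. Call $S$ *light* if $\mu(B(S))<\eta$.

Suppose that the conclusion fails. Then no $T_N$ is covered by finitely many light sets. Hence some ultrafilter $\mathcal U$ on $T$ contains every $T_N$ and the complement of every light set. Put

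$$a=\inf_{S\in\mathcal U}\mu(B(S))\ge\eta .$$

Choose a decreasing sequence $S_j\in\mathcal U$ with $\mu(B(S_j))\to a$, and put $B=\bigcap_jB(S_j)$. Then $\mu(B)=a$. For $S\in\mathcal U$ and every $j$ we have $\mu(B(S)\cap B(S_j))\ge\mu(B(S\cap S_j))\ge a$. Therefore

$$\mu(B\setminus B(S))=0\qquad(S\in\mathcal U).\tag{2.1}$$

Let $E\subset B$ be a Borel set of positive measure, and put $S_E=\{(m,C)\in T:\mu(C\cap E)=0\}$. By countability $\mu(E\cap B(S_E))=0$, so (2.1) gives $T\setminus S_E\in\mathcal U$. Intersecting $T_N$ with finitely many such complements, we obtain the following property.

(P) Given $N$ and finitely many Borel subsets of $B$ of positive measure, some $C\in\mathcal C_m$ with $m\ge N$ meets each of them in positive measure.

Every Borel set $E$ of positive measure contains two separated compact sets of positive measure. Indeed, the support of $\mu|_E$ is not thin, so it contains two separated points. Intersect $E$ with small neighbourhoods of these points and use inner regularity.

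Start with $E_\emptyset=B$ and $m_0=0$. Suppose that $E_s$ is defined for all binary words $s$ of length $k-1$. By (P) choose $m_k>m_{k-1}$ and $C_k\in\mathcal C_{m_k}$ meeting every $E_s$ in positive measure. Then choose separated compact sets $E_{s0},E_{s1}\subset E_s\cap C_k$ of positive measure.

For each infinite binary word, pick a point common to the compact sets along it. This gives uncountably many pairwise separated points of $\bigcap_kC_k$. A thin set contains only countably many pairwise separated points, so we have a contradiction. ∎

A class of Borel functions is *pointwise measurable* if each member is the pointwise limit of a sequence from a fixed countable subclass. For a sequence $\mathcal G=(\mathcal G_m)$ of such classes, define $\kappa(\mathcal G)$ as in section 1, replacing (1.2) by $\{y:|u_k(y)|>c\text{ for all }k\}$ with $u_k\in\mathcal G_{m_k}$. For kernels we take

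$$\mathcal G_m=\{g_m(x-\cdot):x\in\mathbb R^d\}.\tag{2.2}$$

Then $\kappa(\mathcal G)=\kappa$, and right-continuity shows that rational $x$ give a suitable countable subclass.

**LEMMA 3.** Let the classes $\mathcal G_m$ be pointwise measurable, with members bounded by $M$ for all large $m$.

(i) Let $\mu$ be continuous, $c>\kappa(\mathcal G)$ and $\eta>0$. There are $N$ and Borel sets $B_1,\dots,B_r$ with $\mu(B_i)<\eta$ such that, for every probability measure $\nu$,

$$\sup_{m\ge N}\ \sup_{u\in\mathcal G_m}\int|u|\,d\nu\le c+M\max_i\nu(B_i).$$

(ii) Let $0<c<\kappa(\mathcal G)$. There are a continuous $\mu$, a Borel set $Z$ with $\mu(Z)=1$, integers $m_1<m_2<\cdots$ and $u_k\in\mathcal G_{m_k}$ such that, for each $k$, either $u_k>c$ on $Z$ or $u_k<-c$ on $Z$.

PROOF. (i) Apply Lemma 2 to the sets $\{|u|>c\}$, with $u$ in the countable subclass of $\mathcal G_m$. For large $m$ each such $u$ satisfies $|u|\le c+M1_{B_i}$ for some $i$. The resulting integral bound extends to $\mathcal G_m$ by bounded convergence.

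(ii) Choose $m_k$ and $u_k$ for which $\{|u_k|>c\text{ for all }k\}$ is not thin. By Lemma 1 this set carries a continuous distribution $\nu$. For each $k$, one of $\{u_k>c\}$ and $\{u_k<-c\}$ has $\nu$-measure at least $1/2$; call it $C_k$.

The conclusion of Lemma 2 fails for the classes $\{C_k\}$, the measure $\nu$ and $\eta=1/2$. Hence some subsequence of the $C_k$ has an intersection $Z$ which is not thin. Pass to this subsequence and apply Lemma 1 to $Z$. ∎

We call $F_n$ *uniformly asymptotically unbiased* for $F$ if, for all large $n$, $EF_n(x)$ exists at every $x$, and $\|EF_n-F\|\to0$.

**THEOREM 1.** The estimator (1.1) is uniformly asymptotically unbiased for every continuous $F$ if and only if (A) and (B) hold. Under (A),

$$\sup_{F\text{ continuous}}\ \limsup_n\|EF_n-F\|=\kappa .$$

PROOF. The formula follows from Lemma 3 for the classes (2.2), with $\nu=\mu$ in part (i). It remains to derive (A) from unbiasedness.

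By right-continuity, $\|g_n\|$ equals the essential supremum of $|g_n|$ for Lebesgue measure. Suppose that it is infinite for infinitely many $n$. For each such $n$ choose a probability density $f_n$ with $\int|g_n(-y)|f_n(y)\,dy=\infty$. Under a mixture of these densities with positive weights, $EF_n(0)$ fails to exist for infinitely many $n$, a contradiction.

Thus, for large $n$, the map $f\mapsto\int g_n(-y)f(y)\,dy$ is a bounded functional on $L^1(\mathbb R^d)$ with norm $\|g_n\|$. These functionals tend to zero at every probability density, hence at every $f$. The uniform boundedness principle gives (A). ∎

## 3. Uniform convergence.

If the $W_n$ are signed measures' distribution functions with uniformly bounded variation, then $\|F_n-EF_n\|$ is at most a constant times $\|F_n^*-F\|$. No such bound holds for general kernels. The closest general result is that of van Handel [8]: a separable uniformly bounded class is a Glivenko–Cantelli class for every distribution exactly when it contains no Boolean σ-independent sequence. That theorem concerns a fixed class and all distributions. Here the class changes with $n$, boundedness is not assumed, and only continuous distributions are considered. We first show that boundedness is forced.

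**LEMMA 4.** If $F_n(0)$ is bounded in probability for every absolutely continuous $F$, then (A) holds.

PROOF. The probability densities form a complete metric space in the $L^1$ distance. For each integer $L\ge1$ put

$$\mathcal D_L=\{f:\ P_f(|F_n(0)|\le L)\ge3/4\ \text{ for all }n\ge L\}.$$

These sets are closed and cover the space. By Baire's theorem one of them has an interior point $f_0$. Hence there is $p\in(0,1)$ such that $(1-p)f_0+pf\in\mathcal D_L$ for every density $f$.

Fix $n\ge L$ so large that a binomial $(n,p)$ variable is at least $np/2$ with probability greater than $3/4$. Let $t,t'$ be any two points. By right-continuity there are densities $f,f'$ concentrated on the sets where, respectively,

$$|W_n(-y)-W_n(t)|<1,\qquad |W_n(-y)-W_n(t')|<1 .$$

Couple samples from $(1-p)f_0+pf$ and $(1-p)f_0+pf'$ so that they use the second component at the same random set $J$ of indices and agree outside $J$. With positive probability, $|J|\ge np/2$ and both values of $|F_n(0)|$ are at most $L$. Subtracting the two estimates on this event gives

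$$|J|\,\bigl(|W_n(t)-W_n(t')|-2\bigr)\le2Ln .$$

So the oscillation of $W_n$ is at most $2+4L/p$. Some average of values of $W_n$ lies in $[-L,L]$, and therefore $\|W_n\|\le L+2+4L/p$. ∎

To allow the kernel to be chosen from the data, write $F_{m,n}(x)=n^{-1}\sum_{j\le n}W_m(x-X_j)$.

**THEOREM 2.** For any sequence of kernels on $\mathbb R^d$ the following are equivalent.

(a) For every continuous $F$, $\|F_n-F\|\to0$ with probability one.

(b) For every continuous $F$, $\|F_n-F\|\to0$ in probability.

(c) For every continuous $F$, $F_n$ is uniformly asymptotically unbiased.

(d) Conditions (A) and (B) hold.

(e) For every stationary ergodic sequence $(X_j)$ with continuous marginal $F$, with probability one $\|F_{m,n}-F\|\to0$ as $\min(m,n)\to\infty$.

(f) For every continuous $F$ and every $\varepsilon>0$,
$$\limsup_n n^{-1}\log P(\|F_n-F\|>\varepsilon)\le-2\varepsilon^2 .$$

Under (A) alone, $\limsup_n\|F_n-F\|\le\kappa$ with probability one for every continuous $F$. For each $c<\kappa$ there is a continuous $F$ for which this upper limit is at least $c$ with probability one.

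PROOF. Let $F$ be continuous and $\delta>0$. Divide each axis into finitely many intervals of marginal probability at most $\delta/d$. Monotonicity gives a finite grid $G\subset[-\infty,\infty]^d$ with

$$\|F_n^*-F\|\le\delta+\max_{x\in G}|F_n^*(x)-F(x)|.\tag{3.1}$$

In particular $\|F_n^*-F\|\to0$ with probability one for stationary ergodic observations.

Assume (A), and let $c>\kappa$ and $\eta>0$. Lemma 3(i) with $\nu=\mu_n$ gives

$$\sup_{m\ge N}\|F_{m,n}-F_n^*\|\le c+M\max_{i\le r}\mu_n(B_i),\qquad\mu(B_i)<\eta .\tag{3.2}$$

Apply the ergodic theorem to the sets $B_i$, and then let $c\downarrow\kappa$ and $\eta\downarrow0$ along sequences. We obtain, with probability one,

$$\limsup_{\min(m,n)\to\infty}\|F_{m,n}-F\|\le\kappa .$$

If instead $0<c<\kappa$, take $\mu$, $Z$ and $m_k$ from Lemma 3(ii). With probability one all observations lie in $Z$, and then

$$\|F_{m_k}-F_{m_k}^*\|>c\qquad\text{for every }k.\tag{3.3}$$

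This proves the last two assertions and the implication (d)⇒(e).

Clearly (e)⇒(a)⇒(b). If (b) holds, Lemma 4 gives (A), and (3.3) excludes $\kappa>0$. Hence (b)⇒(d). Theorem 1 gives (c)⇔(d), and the Borel–Cantelli lemma gives (f)⇒(a).

Finally assume (d), and let $0<\delta<\varepsilon/3$. Use (3.2) with $c=\delta$ and with $\eta$ so small that $2\eta^{\delta/M}\le e^{-2\varepsilon^2}$. A union bound over subsets of the sample gives

$$P(M\mu_n(B_i)>\delta)\le2^n\eta^{n\delta/M}\le e^{-2n\varepsilon^2}.$$

By (3.1), (3.2) and Hoeffding's inequality, for $n\ge N$,

$$P(\|F_n-F\|>\varepsilon)\le re^{-2n\varepsilon^2}+2|G|e^{-2n(\varepsilon-3\delta)^2}.$$

Letting $\delta\downarrow0$ after $n\to\infty$ gives (f). ∎

The familiar kernels satisfy (c) for a simple reason. Suppose that (A) holds and that $g_n\to0$ uniformly on $\{t:\min_i|t_i|\ge\delta\}$ for every $\delta>0$. Then (c) follows from the uniform continuity of the marginals of $F$. This covers distribution functions converging weakly to $e_0$, and products of integrated sinc kernels with bandwidths tending to zero.

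For bounded kernels the translation structure is not needed.

**PROPOSITION 1.** Let $W_{n,\theta}(x,y)$, $\theta\in\Theta_n$, be Borel in $y$ and bounded by one constant. Put $F_{n,\theta}(x)=n^{-1}\sum_jW_{n,\theta}(x,X_j)$. Suppose that the classes

$$\mathcal G_n=\{W_{n,\theta}(x,\cdot)-e_0(x-\cdot):x\in\mathbb R^d,\ \theta\in\Theta_n\}$$

are pointwise measurable. Then the following are equivalent:

(i) $\sup_\theta\|F_{n,\theta}-F\|\to0$ with probability one for every continuous $F$;

(ii) $\sup_\theta\|EF_{n,\theta}-F\|\to0$ for every continuous $F$;

(iii) $\kappa(\mathcal G)=0$.

PROOF. Under (iii), Lemma 3(i) with $\nu=\mu$ gives (ii). With $\nu=\mu_n$ it gives (i), as in (3.2). If (iii) fails, the distribution in Lemma 3(ii) violates both (i) and (ii). ∎

Taking $\theta$ to be a bandwidth gives a necessary and sufficient condition for the uniform-in-bandwidth convergence studied in [4] and [10].

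In the following examples $d=1$. The first shows that the descriptive complexity of (B) is unavoidable.

**EXAMPLE 1.** For a nonempty compact $K\subset[0,1]$ put $g_n(t)=\max\{0,1-n\operatorname{dist}(t,K)\}$. If a set (1.2) is nonempty, then $(x_k)$ has a cluster point $x$, and the set lies in $x-K$. The choice $x_k=0$ with $c<1$ gives a set containing $-K$. Thus (a) holds exactly when $K$ is countable.

The map $K\mapsto(g_n)$ is continuous from the Hausdorff metric to $C_0(\mathbb R)^{\mathbb N}$. By Hurewicz's theorem, the countable compact subsets of $[0,1]$ do not form a Borel family [9, Theorem 27.5]. Hence the sequences $(g_n)\in C_0(\mathbb R)^{\mathbb N}$ satisfying (a) do not form a Borel set. In particular, (B) cannot be replaced by convergence in probability for countably many test distributions.

The second example shows that Theorem 2 cannot be deduced from $\|F_n^*-F\|\to0$ by a deterministic argument, such as uniformity in weak convergence [1].

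**EXAMPLE 2.** Let $K=\{\sum_j\omega_j10^{-j}:\omega_j\in\{0,1\}\}$, and let $\mu$ be continuous on $K$. The set $D=K-K$ is compact and Lebesgue null. By perturbing quantiles of $\mu$, choose finite sets $S_n$ within distance $1/n$ of $K$ whose uniform distributions $\nu_n$ converge weakly to $\mu$, and such that no two distinct points of $S_n$ differ by an element of $D$.

Surround the points of $S_n$ by disjoint intervals of radius less than $1/n$, so short that points of different intervals never differ by an element of $D$. Let $g_n(-\,\cdot)$ be continuous with values in $[0,1]$, equal to one on $S_n$ and zero outside these intervals.

If $y,y'$ belong to a set (1.2), then $\operatorname{dist}(y-y',D)\le4/n_k$ for every $k$, so $y-y'\in D$. Therefore $y-x_k$ and $y'-x_k$ lie in the same interval for every $k$, and $y=y'$. Thus (A) and (B) hold. Yet $(g_n\ast\nu_n)(0)=1$, although the distribution functions of $\nu_n$ converge uniformly to $F$.

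The third example shows that right-continuity cannot be weakened to Borel measurability.

**EXAMPLE 3.** There is a Cantor set of reals which is linearly independent over the rationals [9, §19.A]. Choose disjoint Cantor subsets $K_0,K_1,\dots$ of it and homeomorphisms $\psi_n:K_0^n\to K_n$. Let $g_n$ be the indicator of the compact set

$$A_n=\{\psi_n(t)-t_j:\ t\in K_0^n,\ 1\le j\le n\}.$$

If $m\ne n$ and $y\in(x-A_n)\cap(x'-A_m)$, then $x-x'=\psi_n(t)-t_j-\psi_m(s)+s_i$ for some $t,s,i,j$. By independence this equation determines $t$, so there are at most $n$ such points $y$. Hence (A) and (B) hold. But if $\mu$ is continuous on $K_0$, then $F_n(x)-F_n^*(x)=1$ at $x=\psi_n(X_1,\dots,X_n)$.

## 4. Uniform convergence for a fixed distribution function.

Let $d=1$. Yamato's theorem concerns one $F$ at a time, and we now ask how far this form of it extends. Write $W_n\Rightarrow e_0$ if

$$\|g_n\ast f\|\to0\qquad\text{for every }f\in L^1(\mathbb R).$$

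Under (A), approximation by step functions shows that this means $\sup_x|\int_x^{x+t}g_n|\to0$ for every $t>0$. For distribution functions it is ordinary weak convergence to $e_0$.

Let $V$ denote total variation. Fix real numbers $v_n\ge1$ and put $v=\limsup_nv_n$. Let $\mathcal W$ be the set of kernel sequences which satisfy (A) and $V(W_n)\le v_n$ for all $n$. When $v=\infty$, to *insert* uniformly bounded continuous functions $u_k$ of finite variation means the following: choose $n_1<n_2<\cdots$ with $v_{n_k}\ge1+V(u_k)$, put $g_{n_k}=u_k$, and put $g_n=0$ for all other $n$.

The next bound is of a familiar type; compare the entropy estimates of Nolan and Pollard [13].

**LEMMA 5.** If $F$ is continuous, $\|W_n\|\le M$ and $V(W_n)\le v_n$, then for $\varepsilon>0$

$$P(\|F_n-EF_n\|>4\varepsilon)\le3(1+v_n/\varepsilon)\exp\{-n\varepsilon^2/(2M^2)\}.$$

PROOF. Let $\Gamma(t)$ be the variation of $W_n$ on $(-\infty,t]$, and extend $\Gamma$ and $W_n$ to $\pm\infty$ by limits. Since $\mu$ has no atoms, $\Gamma\ast\mu$ is continuous. Choose $-\infty=a_0<\dots<a_r=\infty$, with $r\le1+v_n/\varepsilon$, such that $\Gamma\ast\mu$ increases by at most $\varepsilon$ on each $[a_{i-1},a_i]$. For $x$ in this interval,

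$$|W_n(x-y)-W_n(a_i-y)|\le b_i(y):=\min\{2M,\ \Gamma(a_i-y)-\Gamma(a_{i-1}-y)\},$$

and $\int b_i\,d\mu\le\varepsilon$. Hence

$$|F_n(x)-EF_n(x)|\le\Bigl|\int W_n(a_i-y)\,(\mu_n-\mu)(dy)\Bigr|+\int b_i\,d(\mu_n-\mu)+2\varepsilon .$$

Both integrands take values in intervals of length $2M$. Apply Hoeffding's inequality to the $3r$ one-sided deviations. ∎

**THEOREM 3.** Fix any distribution function $F$. In order that every sequence in $\mathcal W$ with $W_n\Rightarrow e_0$ satisfy $\|F_n-F\|\to0$ with probability one, it is necessary and sufficient that at least one of the following hold:

(i) $F$ is continuous and $v<\infty$;

(ii) $F$ is absolutely continuous and $\log v_n=o(n)$.

If neither holds, some such sequence fails to converge even in probability.

PROOF. In both cases Lemma 5 and the Borel–Cantelli lemma give $\|F_n-EF_n\|\to0$ with probability one. In case (ii) the bias tends uniformly to zero by definition.

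In case (i) take any points $x_n$. By Helly's theorem, every subsequence of $g_n(x_n-\cdot)$ has a further subsequence converging everywhere to a function $u$ of bounded variation. Since $W_n\Rightarrow e_0$, this limit vanishes almost everywhere, and hence outside its countable set of discontinuities. Bounded convergence gives $(g_n\ast\mu)(x_n)\to0$. Thus the bias again tends uniformly to zero.

If neither condition holds, there are three cases.

*Case 1: $F$ has a jump.* Let $W_n$ be the uniform distribution function on $[0,1/n]$. Then $F_n$ is continuous, so $\|F_n-F\|$ is at least half the jump.

*Case 2: $F$ is continuous but not absolutely continuous, and $v=\infty$.* Choose a compact Lebesgue null set $K$ with $\mu(K)>0$. Insert $u_k(t)=\max\{0,1-k\operatorname{dist}(-t,K)\}$. The supports have Lebesgue measure tending to zero, so $W_n\Rightarrow e_0$. However, with probability one,

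$$F_{n_k}(0)-F_{n_k}^*(0)\ge\mu_{n_k}(K)\to\mu(K)>0 .$$

*Case 3: $F$ has a density $f$, and $\log v_n\ge bn$ for some $b>0$ and infinitely many $n$.* After a translation we may suppose $\mu(0,1]>0$. For each large $n$ of this kind put $q=\lfloor bn\rfloor$, and divide $(0,1]$ into $q$ equal cells $I_1,\dots,I_q$. Let $h_i$ equal $1$ on the left half of $I_i$, $-1$ on the right half, and zero elsewhere. All these intervals are open on the left and closed on the right. For $s\in\{-1,1\}^q$ put $h_s=\sum_is_ih_i$.

Choose $R>0$ with $P(\max_{j\le n}|X_j|>R)\le1/n$, and choose $2^q$ points $x_s$ at mutual distances greater than $R+2$. Put

$$g_n(t)=\sum_sh_s(x_s-t).$$

For all remaining $n$ put $g_n=0$. For the chosen $n$, the function $g_n$ is right-continuous, $\|g_n\|=1$, and $V(W_n)\le1+4q2^q\le e^q\le v_n$. Its integral over any interval is at most $1/q$ in absolute value. So the sequence belongs to $\mathcal W$, and $W_n\Rightarrow e_0$.

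Let $T_n$ be the number of cells containing exactly one observation. If $\max_{j\le n}|X_j|\le R$, evaluation at the points $x_s$ gives

$$\|F_n-F_n^*\|\ge\max_s\int h_s\,d\mu_n=\sum_i\Bigl|\int h_i\,d\mu_n\Bigr|\ge T_n/n .$$

Put $f_q=q\mu(I_i)$ on $I_i$. By Lebesgue's differentiation theorem $f_q\to f$ almost everywhere on $(0,1]$. Along the chosen $n$, Fatou's lemma gives

$$\liminf\frac{ET_n}n=\liminf\int_0^1f_q\,(1-f_q/q)^{n-1}\,dy\ge\int_0^1fe^{-f/b}\,dy>0 .$$

Since $\|F_n-F_n^*\|\le1$ and its expectation is at least $(ET_n-1)/n$, it does not tend to zero in probability. ∎

Case 3 also shows that unbiasedness for all absolutely continuous $F$ does not imply convergence for them, in contrast to Theorem 2.

We turn to the converse half. Let $\phi_F$ be the characteristic function of $F$, and let $\varphi$ be the standard normal density. It is known that zeros of $\phi_F$ on a half-line permit a bandwidth which does not tend to zero [3]. The next theorem determines the role of the zeros exactly.

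**THEOREM 4.** Fix any distribution function $F$. In order that every sequence in $\mathcal W$ with $\|F_n-F\|\to0$ with probability one satisfy $W_n\Rightarrow e_0$, it is necessary and sufficient that at least one of the following hold:

(i) $v=1$;

(ii) $v<\infty$, and $\phi_F$ vanishes identically on no open interval;

(iii) $\phi_F$ has no zero.

PROOF. Suppose that $\|F_n-F\|\to0$, even only in probability. By (A) and bounded convergence,

$$\|g_n\ast\mu\|\le E\|F_n-F_n^*\|\to0 .\tag{4.1}$$

In case (i), the limits of $g_n\ast\mu$ at $\pm\infty$ show that $W_n(-\infty)\to0$ and $W_n(\infty)\to1$. Since $\limsup V(W_n)\le1$, the negative variation tends to zero and the positive variation tends to one. Normalizing the positive variation function, we obtain distribution functions $\widetilde W_n$ with $\|W_n-\widetilde W_n\|\to0$. By (4.1), $\widetilde W_n\ast\mu\to F$ uniformly. For distribution functions, convergence of $\widetilde W_n\ast\mu$ to $F$ at the continuity points of $F$ implies $\widetilde W_n\to e_0$ [18, Lemma 1]. Hence $W_n\Rightarrow e_0$.

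In case (ii), suppose that $|(g_n\ast f)(x_n)|\ge\varepsilon>0$ along a subsequence, for some $f\in L^1$. By Helly's theorem, a further subsequence of $g_n(x_n+\cdot)$ converges everywhere to a function $u$ of bounded variation. Then $(u\ast f)(0)\ne0$, while $u\ast\mu=0$ by (4.1).

The distributional derivative $du$ is a finite signed measure with $du\ast\mu=0$. Its Fourier transform is continuous and vanishes on the dense set $\{\phi_F\neq0\}$. Hence $u$ is constant almost everywhere. The constant is zero because $u\ast\mu=0$, a contradiction.

In case (iii), condition (A) shows that $\{f\in L^1:\|g_n\ast f\|\to0\}$ is a closed translation-invariant subspace. By (4.1) it contains $\varphi\ast\mu$, whose Fourier transform has no zero. Wiener's theorem states that the translates of such a function span a dense subspace of $L^1$ [14, Chapter 9]. So $W_n\Rightarrow e_0$. This argument uses no bound on the variation.

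If none of (i)–(iii) holds, one of the following two constructions applies.

First suppose that $v>1$ and that $\phi_F=0$ on an open interval $J$, hence also on $-J$. Choose a nonzero real Schwartz function $u$ whose Fourier transform is supported in $J\cup(-J)$, scaled so that $1+V(u)<v$. Put $g_n=u$ for the infinitely many $n$ with $v_n\ge1+V(u)$, and $g_n=0$ otherwise. Since $u\ast\mu=0$, integration by parts gives

$$\|g_n\ast\mu_n\|\le V(u)\,\|F_n^*-F\|\to0$$

with probability one. But $u\ast\varphi\ne0$, so $W_n\Rightarrow e_0$ fails.

Next suppose that $v=\infty$ and $\phi_F(\tau)=0$. Insert $u_k(t)=\cos(\tau t)\max\{0,1-|t|/k\}$. The second factor changes by at most $\min(1,|y|/k)$ under a shift by $y$. Hence, by the strong law,

$$\|u_k\ast\mu_{n_k}\|\le\Bigl|\int e^{i\tau y}\mu_{n_k}(dy)\Bigr|+\int\min(1,|y|/k)\,\mu_{n_k}(dy)\to0$$

with probability one. But $(u_k\ast\varphi)(0)\to e^{-\tau^2/2}\ne0$. ∎

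With $v_n=1$, Theorems 3 and 4 contain both halves of Yamato's theorem. Our last theorem needs no restriction on the variation. It shows that one test distribution suffices for the absolutely continuous class, whereas Example 1 rules out countably many for the continuous class.

**THEOREM 5.** For any kernels on the line, $\|F_n-F\|\to0$ with probability one for every absolutely continuous $F$ if and only if (A) holds and $\|F_n-F\|\to0$ in probability when $F$ is standard normal.

PROOF. Necessity follows from Lemma 4. Conversely, (4.1) and case (iii) of the preceding proof give $W_n\Rightarrow e_0$. Let $\sigma_j$ be independent symmetric signs, independent of everything else. For observations with density $f$ put

$$R_n(f)=\frac1nE\sup_x\Bigl|\sum_{j\le n}\sigma_jg_n(x-X_j)\Bigr| .$$

The symmetrization inequalities [15, Lemma 2.3.6] give

$$\tfrac12\bigl(R_n(f)-\|g_n\ast f\|\bigr)\le E\|g_n\ast(\mu_n-\mu)\|\le2R_n(f).\tag{4.2}$$

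By (4.1) and (4.2), $R_n(\varphi)\to0$.

Fix $f$ and $C\ge2$, and put $\rho=\min(1,C\varphi/f)$. Attach independently to each $X_j$ a variable $\zeta_j\in\{0,1\}$ with $P(\zeta_j=1\mid X_j)=\rho(X_j)/C$. Put $Y_j=X_j$ if $\zeta_j=1$. Otherwise draw $Y_j$ independently from the density proportional to the nonnegative function $\varphi-f\rho/C$. The $Y_j$ are then independent and standard normal.

Apply Jensen's inequality first to the $\zeta_j$, and then to the signs at indices with $\zeta_j=0$. This gives

$$E\sup_x\Bigl|\sum_j\sigma_j\rho(X_j)g_n(x-X_j)\Bigr|\le C\,E\sup_x\Bigl|\sum_j\sigma_j\zeta_jg_n(x-Y_j)\Bigr|\le CnR_n(\varphi).$$

Consequently, for large $n$,

$$R_n(f)\le CR_n(\varphi)+M\int(f-C\varphi)_+\,dy .$$

Letting $n\to\infty$ and then $C\to\infty$, we get $R_n(f)\to0$. By (4.2) and $W_n\Rightarrow e_0$, the variable $\Delta_n=\|F_n-F_n^*\|$ has expectation tending to zero.

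Changing one observation changes $\Delta_n$ by at most $2M/n$. The bounded differences inequality [11] therefore gives

$$P(\Delta_n>E\Delta_n+\varepsilon)\le\exp\{-n\varepsilon^2/(2M^2)\}.$$

The Borel–Cantelli lemma and the Glivenko–Cantelli theorem complete the proof. ∎

## 5. Estimation of a quantile.

Theorem 2 extends the quantile results of [18] to kernels which need not be monotone, to dependent observations, and to a kernel index chosen from the data.

**PROPOSITION 2.** Let $d=1$, and assume (A) and (B). Let $(X_j)$ be stationary and ergodic with continuous marginal $F$, and let $m_n$ be random integers tending to infinity with probability one. For $0<p<1$ write $[a,b]=\{x:F(x)=p\}$, and put $\xi_n=\sup\{x:F_{m_n,n}(x)<p\}$. Then, with probability one,

$$a\le\liminf_n\xi_n\le\limsup_n\xi_n\le b .$$

In particular, $\xi_n$ converges to the $p$-th quantile when that quantile is unique.

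PROOF. For $\varepsilon>0$ we have $F(a-\varepsilon)<p<F(b+\varepsilon)$. By Theorem 2(e), with probability one and for all large $n$, $F_{m_n,n}(a-\varepsilon)<p$ and $F_{m_n,n}(x)>p$ for every $x\ge b+\varepsilon$. Hence $a-\varepsilon\le\xi_n\le b+\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence. ∎
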